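# An Approximate Min-Max Theorem for Packing and Covering Intervals with Arbitrary Weights and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovaleva and Spieksma studied a primal-dual pair of integer programs in which weighted intervals on a grid are packed subject to column, row and interval capacities, or are covered by columns, rows and single intervals. They proved that the two optima are within a factor of 2 when the weights are unit, and when the capacities are unit. We prove this for arbitrary nonnegative integral weights and capacities, by a deterministic polynomial-time algorithm that constructs both integral solutions. The factor 2 is best possible. We also obtain smaller factors under assumptions on the column capacities alone: $9/5$ if they are all even, and $21/11$ if they are all at least 4. As the smallest column capacity grows, the worst-case ratio between the two optima tends to $e/(e-1)$.

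**Keywords:** Primal-dual, approximation algorithms, min-max relations, packing-covering, intervals.

## 1. Introduction

An instance consists of a grid with $t$ columns and $m$ rows, together with intervals $I_1,\dots,I_n$. Interval $I_i$ lies on row $\mathrm{row}(i)$ and occupies the columns $l_i,\dots,r_i$, where $l_i\le r_i$. It has a *weight* $w_i$ and a *capacity* $p_i$. Column $j$ has capacity $v_j$ and row $k$ has capacity $u_k$. All these numbers are nonnegative integers, encoded in binary. Kovaleva and Spieksma [9] associate two problems with such an instance.

The **PACKING** problem, GEOSP, asks for multiplicities of the intervals that respect all capacities and have the largest total weight:

$$
\begin{array}{lllr}
\text{Maximize} & \sum_{i} w_ix_i & & (1)\\
\text{subject to} & \sum_{i:\,\mathrm{row}(i)=k}x_i\le u_k & k=1,\dots,m, & (2)\\
& \sum_{i:\,j\in[l_i,r_i]}x_i\le v_j & j=1,\dots,t, & (3)\\
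& x_i\le p_i,\quad x_i\in\mathbb Z_+ & i=1,\dots,n. & (4)
\end{array}
$$

The **COVERING** problem, GEOSC, asks for multiplicities of columns, rows and intervals that cover each interval as often as its weight requires and have the smallest total capacity. With $y(I_i)=\sum_{j=l_i}^{r_i}y_j$, it reads:

$$
\begin{array}{lllr}
\text{Minimize} & v\cdot y+u\cdot z+p\cdot s & & (5)\\
\text{subject to} & y(I_i)+z_{\mathrm{row}(i)}+s_i\ge w_i & i=1,\dots,n, & (6)\\
& y\in\mathbb Z_+^t,\ z\in\mathbb Z_+^m,\ s\in\mathbb Z_+^n. & & (7)
\end{array}
$$

We call the feasible solutions *packings* and *covers*, and denote the optima by $OPT_{\rm pack}$ and $OPT_{\rm cover}$. The LP-relaxations are dual to each other, so their common value $v_{\rm LP}$ satisfies $OPT_{\rm pack}\le v_{\rm LP}\le OPT_{\rm cover}$. We are interested in how far apart the two integer optima can be.

**Applications.** In scheduling, a row is a job type, its intervals are the possible execution periods, and $v_j$ is the number of machines available in time slot $j$. Thus GEOSP is weighted job interval selection in which the number of machines varies over time and jobs may be repeated. GEOSC contains the problem of stabbing horizontal segments by horizontal and vertical lines. Further applications are described in [9].

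**Previous and related results.** Spieksma [13] proved $OPT_{\rm cover}\le 2\,OPT_{\rm pack}$ for unit weights and unit capacities. Kovaleva and Spieksma [9, Ths. 2.2 and 2.5] extended this inequality, with algorithms, to the case $u=\mathbf 1$, $v=\mathbf 1$ and to the case $w=\mathbf 1$. For general instances they gave a $(2+\epsilon)$-approximation algorithm for GEOSC, but no packing algorithm and no min-max result.

For weighted packing with $u=\mathbf 1$ and all column capacities equal, $1/2$-approximation algorithms appear in [1, 3]. Filling identical machines one after another improves the ratio [2, 3], and a ratio better than $1/2$ is also known for unit weights and unit capacities [5]. Varying column capacities have been studied within unsplittable flow on a path with bag constraints. That model has unit row capacities but lets intervals have arbitrary sizes. Under the no-bottleneck assumption it admits constant-factor algorithms: the factor is 65 in [11] and was improved in [4]. We know of no earlier $1/2$-approximation algorithm for general GEOSP.

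For covering, Kovaleva and Spieksma [10] later obtained the ratio $e/(e-1)$ for interval stabbing and showed that it equals the integrality gap. Elbassioni, Gajjala and Ray [6] recently proved matching hardness. We do not improve on these results for the covering problem taken alone.

The closest work in technique is that of Garg, Jordan and Svensson [8] on intersecting two matroids. They give each arriving element two weights, chosen so that the optima of the two matroids grow by the same amount, and they extract a solution using matroid kernels. Our forward pass adapts their rule to multiplicities. Since the column constraints do not form a matroid, we extract the solution by a different argument.

**Our results.** We show the following.

- For all nonnegative integral $w,u,v,p$ we have $OPT_{\rm cover}\le 2\,OPT_{\rm pack}$. A packing and a cover within this factor of each other can be found in deterministic polynomial time. In particular, general GEOSP has a $1/2$-approximation algorithm (Sect. 2.2).
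- For arbitrary $w,u,p$, the factor drops to $1/\bigl(1-(\frac q{q+1})^q\bigr)$ if $q$ divides every column capacity. It is at most $21/11$ if no column has capacity 1 or 3, and at most $e/(e-1)+O(q^{-1/2})$ if every column has capacity at least $q$ (Sect. 2.3).
- The factor 2 is attained even with arbitrarily large row and interval capacities. No lower bound on the column capacities gives a factor below $e/(e-1)$ (Sect. 3).

The first result cannot be obtained by multiplying the two integrality gaps: the examples in Section 3 show that their product is at least $2e/(e-1)>3$.

## 2. Primal-dual approximation algorithms

The algorithm divides the weight of each interval between two easy problems, one with the column constraints only and one with the remaining constraints. A forward pass makes the division so that both optima grow at the same rate. The duals of the two problems then give a cover. A backward pass builds a packing, using the two problems to price the capacity that it consumes.

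Throughout, the intervals are indexed so that $r_1\le\dots\le r_n$. We write $A$ for the matrix of (3) and $e_i$ for the $i$-th unit vector. Both $A$ and the matrix of (2) and (4) are totally unimodular. They remain so when variables are repeated and upper bounds on variables are added. For integral data, the corresponding linear programs and their duals therefore have integral optimal solutions, which can be computed in polynomial time (see [12, Ch. 19]).

### 2.1. Columns and rows separately

Call a vector in $\mathbb Z_+^n$ *row-feasible* if it satisfies (2) and (4). The algorithm has two parameters: a vector $c\in\mathbb Z_+^t$ and a row-feasible vector $x^0$. For the factor 2 we take $c=v$ and $x^0=0$; other choices are needed in Section 2.3. Call $d\in\mathbb Z_+^n$ *column-feasible* if $Ad\le c$.

Let $B=\max\{1,c_1,\dots,c_t,p_1,\dots,p_n\}$. No coordinate of a row-feasible or column-feasible vector exceeds $B$.

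We need to divide weights finely while keeping all values integral. For an integer $\sigma\ge0$, define

$$
\varphi_\sigma(b)=\sum_{\ell=1}^{b}\left\lfloor\frac{\sigma+2B-\ell}{2B}\right\rfloor\quad(b=0,\dots,B),
\qquad
\langle\sigma\rangle=\left\lfloor\frac{\sigma+B}{2B}\right\rfloor .
$$

The number $\varphi_\sigma(b)$ is an integral substitute for the weight of $b$ copies of an interval of weight $\sigma/(2B)$.

**Lemma 2.1.** *Let $\sigma,\tau,\omega\ge0$ be integers and let $0\le b\le B$.*

*(i) The function $\varphi_\sigma$ is concave, its increments take at most two values, and $\varphi_\sigma(b)\ge\langle\sigma\rangle b$.*

*(ii) $\varphi_0(b)=0$ and $\varphi_{\sigma+1}(b)-\varphi_\sigma(b)\in\{0,1\}$.*

*(iii) If $\sigma+\tau\in\{2B\omega,\,2B\omega+1\}$, then $\langle\sigma\rangle+\langle\tau\rangle\ge\omega$ and $\varphi_\sigma(b)+\varphi_\tau(b)\le(\omega+1)b$.*

*Proof.* The numerators in the sum are at most $B$ consecutive integers, in decreasing order, and the summand for $\ell=B$ is $\langle\sigma\rangle$. This gives (i).

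For $\sigma=0$ every summand vanishes. When $\sigma$ increases by one, at most one numerator reaches a multiple of $2B$. This gives (ii).

For (iii), note that

$$
\langle\sigma\rangle+\langle\tau\rangle\ge\frac{\sigma+\tau-2B+2}{2B}>\omega-1 .
$$

Also, the $\ell$-th summands of $\varphi_\sigma$ and $\varphi_\tau$ add up to at most $(\sigma+\tau+4B-2)/(2B)<\omega+2$. Both claims follow by integrality. □

Suppose that nonnegative integers $\sigma_h,\tau_h$ have been chosen for $h\le i$. For column-feasible $d$, define

$$
F_i(d)=\max\Bigl\{\sum_{h\le i}\varphi_{\sigma_h}(a_h)\ :\ a+d\text{ is column-feasible}\Bigr\},
$$

and for row-feasible $d$, define

$$
G_i(d)=\max\Bigl\{w\cdot\xi+\sum_{h\le i}\varphi_{\tau_h}(a_h)\ :\ \xi\le x^0,\ a+\xi+d\text{ is row-feasible}\Bigr\}.
$$

Here $a$ and $\xi$ range over $\mathbb Z_+^n$, with $a_h=0$ for $h>i$. One may think of $d$ as multiplicities that have already been fixed.

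These functions are integer-valued and nonincreasing in $d$. Moreover, $F_0=0$ and $G_0(0)=w\cdot x^0$. Separating the choice of $a_i$ gives

$$
\begin{aligned}
F_i(d)&=\max_b\{\varphi_{\sigma_i}(b)+F_{i-1}(d+be_i)\},\\
G_i(d)&=\max_b\{\varphi_{\tau_i}(b)+G_{i-1}(d+be_i)\},
\end{aligned}\tag{8}
$$

where $b\ge0$ ranges over the integers for which $d+be_i$ is column-feasible or row-feasible, respectively.

The next lemma says that fixing later intervals can only make the capacity needed by $I_i$ more expensive. For the columns, this relies on the order of the intervals. The lemma is a substitutes property of the kind known for network flows [7], and we prove it by the lattice argument of Topkis [14].

**Lemma 2.2.** *Let $1\le i\le n$ and let $H$ be $F_{i-1}$ or $G_{i-1}$. Suppose that $d,d',d''\in\mathbb Z_+^n$ vanish in coordinates $1,\dots,i-1$, and that $d+d'+d''$ is in the domain of $H$. Then*

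$$
H(d+d'+d'')+H(d)\le H(d+d')+H(d+d'').
$$

*Proof.* We first show that, for all $d$ in the domain of $H$ that vanish in coordinates $1,\dots,i-1$,

$$
H(d)=\min_{\pi\in L}\Bigl\{K(\pi)-\sum_h d_h\pi_{\nu(h)}\Bigr\}. \tag{9}
$$

Here $L$, $K$ and the index map $\nu$ do not depend on $d$. The set $L$ is closed under coordinatewise maximum $\vee$ and minimum $\wedge$. The function $K$ is submodular, that is,

$$
K(\pi\vee\pi')+K(\pi\wedge\pi')\le K(\pi)+K(\pi').
$$

In the definition of $H$, replace each $a_h$ by a sum of $B$ variables in $[0,1]$ whose objective coefficients are the increments of the corresponding function $\varphi$. Drop all integrality constraints. By concavity and total unimodularity, the value does not change. We take the dual of this linear program, using the convex functions

$$
\varphi^*_\sigma(\eta)=\sum_{\ell=1}^{B}\max\{0,\ \varphi_\sigma(\ell)-\varphi_\sigma(\ell-1)-\eta\}.
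$$

*Case $H=F_{i-1}$.* Put $r=r_i$. The intervals $I_1,\dots,I_{i-1}$ lie within columns $1,\dots,r$, so the constraints of the other columns can be omitted. Duality gives

$$
H(d)=\min_{y\in\mathbb R_+^r}\Bigl\{\sum_{j\le r}\bigl(c_j-(Ad)_j\bigr)y_j+\sum_{h<i}\varphi^*_{\sigma_h}\bigl(y(I_h)\bigr)\Bigr\}.
$$

Substitute $\pi_j=y_j+\dots+y_r$, so that $\pi$ ranges over $L=\{\pi:\pi_1\ge\dots\ge\pi_{r+1}=0\}$. If $d_h>0$, then $h\ge i$ and hence $r_h\ge r$. Therefore

$$
\sum_{j\le r}(Ad)_jy_j=\sum_h d_h\pi_{\nu(h)},\qquad\text{where }\nu(h)=\min\{l_h,r+1\}.
$$

The remaining terms are

$$
K(\pi)=\sum_{j\le r}c_j(\pi_j-\pi_{j+1})+\sum_{h<i}\varphi^*_{\sigma_h}(\pi_{l_h}-\pi_{r_h+1}).
$$

Each term is a convex function of a difference of two coordinates. The values of such a difference at $\pi\vee\pi'$ and $\pi\wedge\pi'$ lie between its values at $\pi$ and $\pi'$, and have the same sum. Hence $K$ is submodular.

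*Case $H=G_{i-1}$.* Let $z$ and $s$ be the dual variables of the row and interval capacities, and substitute $\zeta_h=z_{\mathrm{row}(h)}+s_h$. Then $\pi=(z,\zeta)$ ranges over

$$
L=\{(z,\zeta):z\ge0,\ \zeta_h\ge z_{\mathrm{row}(h)}\text{ for all }h\}.
$$

The dual objective is $K(z,\zeta)-\sum_h d_h\zeta_h$, where

$$
K(z,\zeta)=u\cdot z+\sum_h p_h(\zeta_h-z_{\mathrm{row}(h)})+\sum_h x^0_h\max\{0,w_h-\zeta_h\}+\sum_{h<i}\varphi^*_{\tau_h}(\zeta_h).
$$

This is a sum of functions of one coordinate each, so it is submodular. Thus (9) holds in both cases.

Now let $\pi'$ and $\pi''$ attain the minimum in (9) for $d+d'$ and $d+d''$, respectively. Bound $H(d+d'+d'')$ from above using $\pi'\vee\pi''$, bound $H(d)$ using $\pi'\wedge\pi''$, and add the two bounds. The terms in $K$ sum to at most $K(\pi')+K(\pi'')$. The terms in $d$ have the same sum as for $\pi'$ and $\pi''$. Finally,

$$
\sum_h(d'_h+d''_h)(\pi'\vee\pi'')_{\nu(h)}\ge\sum_h d'_h\pi'_{\nu(h)}+\sum_h d''_h\pi''_{\nu(h)} .
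$$

The inequality of the lemma follows. □

We use two consequences. Let $H$ be $F_{i-1}$ or $G_{i-1}$, and let $d$ vanish in coordinates $1,\dots,i-1$. For the integers $b\ge0$ with $d+be_i$ in the domain of $H$,

$$
H(d+be_i)-H(d)\le H(be_i)-H(0), \tag{10}
$$

$$
b\mapsto H(d+be_i)\ \text{ is concave.} \tag{11}
$$

Indeed, (10) is the lemma for the triple $(0,\,d,\,be_i)$, and (11) is the lemma for the triples $(d+(b-1)e_i,\,e_i,\,e_i)$.

### 2.2. Arbitrary weights and capacities

Once $\sigma_h,\tau_h$ are fixed for $h<i$, let $\gamma_i(\sigma)$ be the value that $F_i(0)-F_{i-1}(0)$ takes when $\sigma_i=\sigma$. Likewise, let $\delta_i(\tau)$ be the value that $G_i(0)-G_{i-1}(0)$ takes when $\tau_i=\tau$.

**Algorithm** $SPLIT(c,x^0)$.

*{forward pass}*

1. For $i=1,\dots,n$, choose integers $\sigma_i,\tau_i\ge0$ such that
$$\sigma_i+\tau_i\in\{2Bw_i,\,2Bw_i+1\}\qquad\text{and}\qquad\gamma_i(\sigma_i)=\delta_i(\tau_i).$$
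Denote this common value by $\Delta_i$.

2. Find $y\in\mathbb Z_+^t$ minimizing $c\cdot y$ subject to $y(I_i)\ge\langle\sigma_i\rangle$ for all $i$. Find nonnegative integral $z,s$ minimizing $u\cdot z+p\cdot s$ subject to $z_{\mathrm{row}(i)}+s_i\ge\langle\tau_i\rangle$ for all $i$.

*{backward pass}*

3. Set $d\leftarrow0$. For $i=n,\dots,1$, consider the integers $b\ge0$ for which $d+be_i$ is both column-feasible and row-feasible. Choose one that maximizes
$$w_ib+F_{i-1}(d+be_i)+G_{i-1}(d+be_i),$$
and set $d\leftarrow d+be_i$.

4. Let $\xi$ attain the maximum defining $G_0(d)$. Output $x=d+\xi$ and $(y,z,s)$.

**Theorem 2.3.** *The choice in step 1 is always possible, and $SPLIT$ runs in time polynomial in the binary encoding length of its input.*

*Proof.* By (8) and Lemma 2.1(ii), $\gamma_i(0)=\delta_i(0)=0$, and each of $\gamma_i,\delta_i$ grows by 0 or 1 when its argument grows by 1. Hence

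$$
\beta(\sigma)=\gamma_i(\sigma)-\delta_i(2Bw_i-\sigma),\qquad 0\le\sigma\le2Bw_i,
$$

is nondecreasing, with $\beta(0)\le0\le\beta(2Bw_i)$. Let $\sigma_i$ be the smallest integer with $\beta(\sigma_i)\ge0$.

If $\beta(\sigma_i)=0$, take $\tau_i=2Bw_i-\sigma_i$. Otherwise $\sigma_i\ge1$, and $\beta$ jumps from $-1$ to $1$ between $\sigma_i-1$ and $\sigma_i$. Both of its terms then change by one, so $\tau_i=2Bw_i-\sigma_i+1$ satisfies $\gamma_i(\sigma_i)=\delta_i(\tau_i)$.

By Lemma 2.1(i), each $\varphi_\sigma$ has at most two linear pieces. Any value of $F_i$ or $G_i$ is therefore the optimum of a totally unimodular linear program with $O(n)$ variables. Step 1 is a binary search on $\beta$. By (11), the objective in step 3 is concave in $b$, so it too can be maximized by binary search. Altogether the algorithm solves $O(n\log(2BW))$ such programs or their duals, where $W=\max\{1,w_1,\dots,w_n\}$. □

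**Theorem 2.4.** *Put $\Delta=\sum_i\Delta_i$. The vector $x$ returned by $SPLIT(c,x^0)$ is row-feasible and satisfies $Ax\le Ax^0+c$. The triple $(y,z,s)$ is a cover. Furthermore,*

$$
c\cdot y\le\Delta,\qquad u\cdot z+p\cdot s\le w\cdot x^0+\Delta,\qquad w\cdot x\ge w\cdot x^0+\Delta. \tag{12}
$$

*Proof.* Step 1 ensures that

$$
F_n(0)=\Delta,\qquad G_n(0)=w\cdot x^0+\Delta. \tag{13}
$$

We begin with the cover. By Lemma 2.1(iii),

$$
y(I_i)+z_{\mathrm{row}(i)}+s_i\ge\langle\sigma_i\rangle+\langle\tau_i\rangle\ge w_i,
$$

so (6) holds. By duality and total unimodularity, $c\cdot y$ equals the maximum of $\sum_i\langle\sigma_i\rangle a_i$ over column-feasible $a$. By Lemma 2.1(i), this maximum is at most $F_n(0)$. In the same way, $u\cdot z+p\cdot s$ equals the maximum of $\sum_i\langle\tau_i\rangle a_i$ over row-feasible $a$, which is at most $G_n(0)$. Together with (13), this proves the first two inequalities in (12).

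Next, $x=d+\xi$ is row-feasible by the definition of $G_0$. Since $Ad\le c$ and $\xi\le x^0$, we have $Ax\le Ax^0+c$.

It remains to bound $w\cdot x$. Let $d^i$ be the vector $d$ just before interval $i$ is handled in step 3, and let $d^0$ be the final vector. Define

$$
\Psi_i=w\cdot d^i+F_i(d^i)+G_i(d^i).
$$

We claim that

$$
\Psi_{i-1}\ge\Psi_i-\Delta_i\qquad(i=1,\dots,n). \tag{14}
$$

Fix $i$ and write $d=d^i$. This vector vanishes in coordinates $1,\dots,i$. Define

$$
\begin{aligned}
f(b)&=\varphi_{\sigma_i}(b)+F_{i-1}(d+be_i)-F_{i-1}(d),\\
g(b)&=\varphi_{\tau_i}(b)+G_{i-1}(d+be_i)-G_{i-1}(d),
\end{aligned}
$$

on the integers $b\ge0$ for which $d+be_i$ is column-feasible and row-feasible, respectively. Both functions are integer-valued and vanish at 0. They are concave by (11) and Lemma 2.1(i). By (8), their maxima are

$$
f^*=F_i(d)-F_{i-1}(d),\qquad g^*=G_i(d)-G_{i-1}(d).
$$

By (10) and (8),

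$$
f(b)\le\varphi_{\sigma_i}(b)+F_{i-1}(be_i)-F_{i-1}(0)\le\gamma_i(\sigma_i)=\Delta_i .
$$

Thus $f^*\le\Delta_i$, and likewise $g^*\le\Delta_i$.

Let $b_f$ and $b_g$ be the smallest maximizers of $f$ and $g$. Assume $b_f\le b_g$; the other case is symmetric. Then $b=b_f$ lies in both domains, so it is a candidate in step 3. The function $g$ is concave and $b_g$ is its first maximizer, so $g$ increases strictly on $\{0,\dots,b_g\}$. By integrality, $g(b)\ge b$. Using Lemma 2.1(iii), we obtain

$$
\begin{aligned}
&w_ib+F_{i-1}(d+be_i)+G_{i-1}(d+be_i)-F_{i-1}(d)-G_{i-1}(d)\\
&\qquad=f(b)+g(b)+w_ib-\varphi_{\sigma_i}(b)-\varphi_{\tau_i}(b)\\
&\qquad\ge f^*+g(b)-b\\
&\qquad\ge f^*\ \ge\ f^*+g^*-\Delta_i .
\end{aligned}
$$

The value chosen in step 3 does at least as well as this $b$. Adding $w\cdot d+F_{i-1}(d)+G_{i-1}(d)$ to both sides gives (14).

Finally, $\Psi_n=w\cdot x^0+2\Delta$ by (13), and $\Psi_0=w\cdot d^0+G_0(d^0)=w\cdot x$. Summing (14) over $i$ yields $w\cdot x\ge w\cdot x^0+\Delta$. □

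**Theorem 2.5** (Min-max *result for arbitrary weights and capacities*)**.** *For every instance of the pair GEOSP-GEOSC, one can compute in polynomial time a packing $x$ and a cover $(y,z,s)$ such that*

$$
v\cdot y\le w\cdot x\qquad\text{and}\qquad u\cdot z+p\cdot s\le w\cdot x .
$$

*Consequently,*

$$
OPT_{\rm cover}\le2\cdot OPT_{\rm pack}.
$$

*Proof.* Apply Theorems 2.3 and 2.4 with $c=v$ and $x^0=0$. □

**Corollary 2.6.** *For arbitrary nonnegative integral weights and capacities, $SPLIT(v,0)$ is a $1/2$-approximation algorithm for GEOSP and a 2-approximation algorithm for GEOSC. Both guarantees hold relative to $v_{\rm LP}$.*

### 2.3. Large column capacities

When the column capacities are large, we can release them in several rounds. The idea and the resulting recurrence come from the analysis of identical machines in [2, 3]. Theorem 2.4 adds an integral cover in each round, and it allows the capacities to vary.

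Let $c^1,\dots,c^R\in\mathbb Z_+^t$ satisfy $c^1+\dots+c^R\le v$.

**Algorithm** $ROUNDS$.

1. Set $x^0\leftarrow0$.
2. For $\theta=1,\dots,R$, run $SPLIT(c^\theta,x^{\theta-1})$ to obtain a vector $x^\theta$ and a cover.
3. Output $x^R$ and the cheapest of the $R$ covers, measured by (5).

**Theorem 2.7** (Min-max *result for divided column capacities*)**.** *Suppose that $\lambda_1,\dots,\lambda_R>0$ satisfy $v\le\lambda_\theta c^\theta$ for every $\theta$. Then $ROUNDS$ returns, in time polynomial in $R$ and the input size, a packing $x$ and a cover of cost $C$ with*

$$
w\cdot x\ \ge\ \Bigl(1-\prod_{\theta=1}^{R}\frac{\lambda_\theta}{\lambda_\theta+1}\Bigr)\,C .
$$

*Proof.* By Theorem 2.4 and induction, $x^\theta$ is row-feasible and $Ax^\theta\le c^1+\dots+c^\theta$. Hence $x^R$ is a packing. The running time follows from Theorem 2.3.

Put $N_\theta=w\cdot x^\theta$. By (12), the cover $(y,z,s)$ of round $\theta$ satisfies

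$$
v\cdot y\le\lambda_\theta\,c^\theta\cdot y\le\lambda_\theta(N_\theta-N_{\theta-1}),\qquad u\cdot z+p\cdot s\le N_\theta .
$$

Therefore $C\le N_\theta+\lambda_\theta(N_\theta-N_{\theta-1})$, or equivalently

$$
C-N_\theta\le\frac{\lambda_\theta}{\lambda_\theta+1}\,(C-N_{\theta-1}).
$$

Since $N_0=0$, iterating this inequality proves the theorem. □

**Corollary 2.8.** *For arbitrary $w,u,p$, we have $OPT_{\rm cover}\le\rho\cdot OPT_{\rm pack}$ in each of the following cases.*

*(a) A positive integer $q$ divides every $v_j$, and $\rho=1/\bigl(1-(\frac q{q+1})^q\bigr)$. For $q=2$ this is $9/5$.*

*(b) No $v_j$ equals 1 or 3, and $\rho=21/11$.*

*(c) Every $v_j$ is at least $R^2$ for a positive integer $R$, and*

$$
\rho=\frac1{1-\left(\frac{R+1}{R+2}\right)^R}=\frac e{e-1}+O(1/R).
$$

*A packing and a cover within the factor $\rho$ can be found in time polynomial in the input size and, in cases (a) and (c), in $q$ and $R$ respectively.*

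*Proof.* We apply Theorem 2.7, with vectors rounded coordinatewise.

For (a), use $q$ rounds with $c^\theta=v/q$ and $\lambda_\theta=q$.

For (b), use $c^1=\lceil v/2\rceil$ and $c^2=\lfloor v/2\rfloor$. Every $v_j$ is even or at least 5, so we may take $\lambda_1=2$ and $\lambda_2=5/2$. Then $1-\frac23\cdot\frac57=\frac{11}{21}$.

For (c), use $R$ rounds with $c^\theta=\lfloor v/R\rfloor$. Since $c^\theta_j\ge R$, we have $v_j<Rc^\theta_j+R\le(R+1)c^\theta_j$. So we may take $\lambda_\theta=R+1$. □

## 3. Tightness

We give two families of instances. The first shows that the factor in Theorem 2.5 is exact, and that large row and interval capacities do not reduce it. The second shows that the limit in Corollary 2.8(c) is exact.

**Example 1.** This is a scaled version of the tight example in [9]. Let $q\ge1$ and $K\ge2$ be integers. Take $Kq$ columns of capacity 1 and two rows. Row 1 contains $Kq$ intervals of weight 1, one on each column. Row 2 contains one interval of weight $q$ that occupies all columns. Every row and interval has capacity $q$.

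A packing uses either the long interval once or at most $q$ short intervals. Hence $OPT_{\rm pack}=q$.

Consider a cover. If $z_1=0$, each short interval needs its own column or its own $s$-variable, at a total cost of at least $Kq\ge2q$. If $z_1\ge1$, row 1 costs at least $q$ and covering the long interval costs at least another $q$. Together with Theorem 2.5, this gives $OPT_{\rm cover}=2q$.

Giving each short interval multiplicity $1/K$ and the long one multiplicity $1-1/K$ shows that $v_{\rm LP}\ge(2-1/K)q$. In view of Corollary 2.6, the integrality gap of general GEOSP is exactly 2.

**Example 2.** This is a harmonic construction of the type used for the covering integrality gap in [10]. Let $q,K\ge1$ be integers. Take $K!$ columns and $K$ rows. Row $k$ contains $k$ intervals of equal length that partition the columns. All weights are 1 and all capacities are $q$.

Every cover costs at least $qK$. This is clear if all $z_k$ are positive. Otherwise let $k$ be the largest index with $z_k=0$. Rows $k+1,\dots,K$ cost at least $q(K-k)$, and the $k$ disjoint intervals on row $k$ cost at least another $qk$.

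On the other hand, put $T=\lceil K/e\rceil$. Setting $y_j=T/K!$, $z_k=\max\{0,1-T/k\}$ and $s=0$ gives a fractional cover. Hence, as $K\to\infty$,

$$
OPT_{\rm pack}\le v_{\rm LP}\le q\Bigl(K-T\sum_{k=T+1}^{K}\frac1k\Bigr)=qK\Bigl(1-\frac1e+o(1)\Bigr).
$$

So for every fixed $q$, the ratio $OPT_{\rm cover}/OPT_{\rm pack}$ is at least $e/(e-1)-o(1)$.

Let $\Gamma(q)$ be the supremum of $OPT_{\rm cover}/OPT_{\rm pack}$ over instances with $OPT_{\rm pack}>0$ in which every column has capacity at least $q$. Theorem 2.5, Corollary 2.8 and the two examples give the following.

**Corollary 3.1.** *We have $\Gamma(1)=2$, $\ \Gamma(q)\le21/11$ for $q\ge4$, and*

$$
\frac e{e-1}\le\Gamma(q)\le\frac e{e-1}+O(q^{-1/2}).
$$

We do not know the exact value of $\Gamma(q)$ for any $q\ge2$, nor whether $\Gamma(2)$ and $\Gamma(3)$ are smaller than 2.
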